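# Which worst case pivot sequences of the dual forest algorithm can be forced?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual forest algorithm solves an $n\times n$ assignment problem in at most $n(n-1)/2$ iterations. Papamanthou, Paparrizos, Samaras and Stergiou attained this bound by prescribing one sequence of entering arcs and constructing costs that force it without ties. We ask which other sequences of this length can be forced without ties. Of the $\exp(n^2\ln n+O(n^2))$ sequences compatible with the pivot operations, only $\exp(\frac12n^2\ln n+O(n^2))$ can be forced. Each of these is forced by integer costs with $O(n^2)$ bits per entry, and some need entries with $\Omega(n^2)$ bits. Every open rational polyhedral cone is a linear image of the set of matrices that force some sequence. Deciding whether a given sequence can be forced is P-complete.

*MSC:* 90C08; 90C27; 90C60

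*Keywords:* Assignment problem; Dual forest algorithm; Worst case examples; Universality

## 1. Introduction

Several simplex type methods solve the Assignment Problem (AP) in $O(n^2)$ pivots. Among them are Balinski's signature method [1], the exterior point method of Paparrizos [2] and the dual forest algorithm of Achatz, Kleinschmidt and Paparrizos [3]. Papamanthou et al. [4] showed that the bound $n(n-1)/2$ for the last algorithm is attained. They first wrote down a sequence of entering arcs, and then derived inequalities on the costs under which each of these arcs is the unique choice. The resulting costs are of order $n^2$.

This paper determines the reach of that method. Call a sequence of $n(n-1)/2$ arcs *admissible* if the pivot operations can follow it, and *realizable* if some cost matrix forces it without ties. Ties must be excluded, since the zero matrix permits every admissible sequence. We prove three results.

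- The columns of the entering arcs can be prescribed in any admissible order. Once they are fixed, the rows carry only $O(1)$ bits per iteration. On a logarithmic scale, the number of realizable sequences is asymptotically half the number of admissible ones (Theorem 7).
- Integer costs with $O(n^2)$ bits suffice for every realizable sequence, and this order is best possible (Theorem 8).
- The conditions for forcing a sequence can encode any system of strict homogeneous linear inequalities with integer coefficients. Realizability is therefore P-complete (Theorem 10).

We know of no earlier study of this question for an assignment algorithm. The closest work concerns shortest paths. Graham, Yao and Yao [5] bounded the number of shortest path patterns by $2^{O(n^2)}$, and our upper count adapts their idea. Cizma and Linial [6] found a gap between the numbers of consistent and metric path systems. Bernstein, Bodwin and Wein [7] gave graphs whose shortest paths require weights of ratio $2^{\Omega(n)}$. In the other direction, the rounding method of Frank and Tardos [8] reduces costs to polynomially many bits.

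Encoding arithmetic in order conditions, and iterating one operation to force large numbers, are ideas from the study of order types [9]. De Loera and Onn [10] proved a universality theorem for three-way transportation polytopes. The difficulty here is that all conditions must be imposed by a single run of maximum length, and that $\Omega(n^2)$ consecutive doublings must fit into a graph with $2n$ nodes.

Section 2 describes the algorithm. Section 3 constructs the sequences, and Section 4 constructs the costs and proves the theorems. Section 5 gives two small examples, and Section 6 concludes.

## 2. Basic definitions

### 2.1. Mathematical formulation

Given a real $n\times n$ matrix $c$, the AP asks for a permutation $\sigma$ minimizing $\sum_i c_{i\sigma(i)}$. Its dual maximizes $\sum_i u_i+\sum_j v_j$ subject to
$$s_{ij}=c_{ij}-u_i-v_j\ge0 .$$
The arc $(i,j)$ has row $i$ as its *tail* and column $j$ as its *head*. It is *tight* if its reduced cost $s_{ij}$ is zero.

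### 2.2. The Dual Forest Algorithm

The algorithm maintains a spanning forest of tight arcs. Its trees are rooted at columns, and every column that is not a root has exactly one child. The trees whose roots have at least two children form $F^S$, and the others form $F^D$. Initially $v=0$, $u_i=\min_jc_{ij}$, and each row is a child of a column attaining its minimum.

An arc from a row of $F^S$ to a column of $F^D$ is a *candidate*. While $F^S\neq\emptyset$, the following iteration is performed.

1. Choose a candidate $(g,h)$ of minimum reduced cost $\delta$. We call $\delta$ the *step*.
2. Add $\delta$ to $u_i$ for the rows of $F^S$, and subtract $\delta$ from $v_j$ for its columns.
3. If $h$ is not isolated, remove the arc to its parent, if there is one, and hang the subtree of $h$ below $g$.
4. If $h$ is isolated, remove the first arc on the path from the root to $g$. Join the detached branch to $h$ by $(g,h)$ and root it at $h$. This ends a *stage*.

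All reduced costs remain nonnegative. The implementation in [4] updates only the dual variables of the tree that moves. In the runs considered here, this changes the reduced costs of all candidates by a common constant, so the choices are the same.

A stage that begins with $m$ non-isolated columns is called stage $m$ (it is stage $n-m$ in [4]). At least one of these columns lies in $F^S$, and each iteration but the last moves another one there. So stage $m$ has at most $m$ iterations. A run has $n(n-1)/2$ iterations exactly when stages $1,\dots,n-1$ all occur and all attain this bound. After renumbering the columns, all rows then start as children of column 1, and stage $m$ ends at column $m+1$.

A sequence $X$ of $n(n-1)/2$ arcs is *admissible* if, starting from this forest, each arc is a candidate when its turn comes and stage $m$ ends at column $m+1$. This does not depend on any costs. A matrix *forces* $X$ if every row has its unique minimum in column 1 and every arc of $X$ is the unique minimizer in its iteration. Let $C(X)$ be the set of these matrices. Then $X$ is *realizable* if $C(X)\ne\emptyset$.

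We write $X_0$ for the sequence of [4]. Its stage $m$ is $(m,2),(m,3),\dots,(m,m+1)$.

## 3. Methodology

We first describe the admissible sequences and the sets $C(X)$.

**Lemma 1.** *In stage $m\ge2$ of an admissible sequence, columns $2,\dots,m$ start in one tree of $F^D$, rooted at column $m$, and move to $F^S$ one at a time. The heads are a permutation of $2,\dots,m-1$, followed by $m$ and $m+1$.*

**Proof.** The stage has $m$ iterations, so columns $2,\dots,m$ start in $F^D$ and move singly. Columns $2,\dots,m-1$ were in $F^S$ just before the last pivot of stage $m-1$. They therefore belong to the branch that was then rooted at $m$. Moving this root before one of the others would move two columns at once. □

Call a sequence *simple* if its heads are as in Lemma 1 and its tails obey the following rule. The last arc of stage $m$ is $(m,m+1)$. Any other head $j$ of stage $m$ has either tail $m$, or tail $k-1$ for a column $k$ that precedes $j$ in stage $m$ and, if $m<n-1$, follows $j$ in stage $m+1$.

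**Lemma 2.** *A simple sequence is admissible. From the end of stage $k-1$ on, row $k-1$ is the child of column $k$.*

**Proof.** Suppose the claims hold before stage $m$, so that rows $m,\dots,n$ are the children of column 1. The rule on tails ensures that every column that hangs below a column $k<m$ moves before $k$. The root $m$ moves after all of these. So each column $k$ moves together with row $k-1$ only, and every prescribed tail is in $F^S$ when needed. All moved nodes hang below row $m$. The last pivot detaches that row from column 1 and makes it the child of column $m+1$. □

Fix an admissible $X$. Write $u^m,v^m,s^m$ for the values at the end of stage $m$. For $2\le j\le m+1$, let $t_{mj}$ be the sum of the steps of stage $m$ up to and including the iteration with head $j$. Put $\Delta_m=t_{m,m+1}$, $t_{m1}=0$, and $t_{mj}=\Delta_m$ for $j>m+1$. Let $f_m(i)$ be the parent of row $i$ at the start of stage $m$.

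The initialization and the dual changes read
$$u_i^0=c_{i1},\qquad v_j^0=0,\qquad c_{ij}-c_{i1}>0\quad(j\ge2),\tag{1}$$
$$u_i^m=u_i^{m-1}+\Delta_m-t_{m,f_m(i)},\qquad v_j^m=v_j^{m-1}-\Delta_m+t_{mj}.\tag{2}$$
In the iteration of stage $m$ with head $h$, each candidate $(i,j)$ must satisfy
$$c_{ij}-u_i^{m-1}-v_j^{m-1}+t_{m,f_m(i)}-t_{mh}\ \begin{cases}=0&\text{if }(i,j)\text{ enters},\\>0&\text{otherwise}.\end{cases}\tag{3}$$
By (2), the left side of (3) equals $s^m_{ij}+t_{mj}-t_{mh}$.

**Lemma 3.** *A matrix $c$ forces $X$ if and only if (1)–(3) have a solution $(u,v,t)$. The solution consists of integer linear forms in $c$, and $C(X)$ is an open polyhedral cone.*

**Proof.** The left side of (3) is the reduced cost of the candidate after the dual change. Thus (3) says that the prescribed arc is the unique minimizer and that the step is its reduced cost. Induction on the iterations gives the equivalence. The equations determine $u,v,t$ successively by additions and subtractions. What remains is a finite set of strict homogeneous inequalities in $c$. □

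**Lemma 4.** *If $c\in C(X)$, every step is positive.*

**Proof.** A step is a linear form that is nonnegative on the open set $C(X)$. It suffices to show that this form is not identically zero.

If the head $h$ is isolated, the step is $c_{gh}-u_g$, and $u_g$ involves only entries of non-isolated columns.

Otherwise, by Lemma 1, the preceding pivot removed an arc whose row is now in $F^D$ and whose column is now in $F^S$. This arc is still tight. Together with the forest, it gives a tight tree that spans all rows and non-isolated columns and contains no candidate. The step is then the alternating sum of the costs around the cycle that $(g,h)$ closes in this tree. □

For a simple sequence, (2) and Lemma 2 give
$$s^m_{k-1,j}-s^{m-1}_{k-1,j}=t_{mk}-t_{mj}\qquad(2\le k,j\le m).\tag{4}$$
This identity lets one arc compare time intervals in two consecutive stages. We use it to encode linear inequalities.

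A *layered system* $\Sigma$ has positive unknowns and inequalities of the two forms
$$\text{(A)}\quad x>y_1+\dots+y_q\ \ (q\ge0),\qquad\qquad\text{(B)}\quad y_1+\dots+y_q>x\ \ (q\ge1).$$
Repetitions are allowed, and each unknown occurs at least once. Each unknown and each inequality has a *level* in $\{1,\dots,L\}$. Every occurrence joins an unknown and an inequality on consecutive levels. An occurrence is *positive* if it is on the greater side, and *negative* otherwise. The system has *width* at most $r$ if, for each $a$, at most $r$ occurrences join levels $a$ and $a+1$.

For any $n\ge6r+2L+5$ we now construct a sequence $X(\Sigma)$. Put $w=n-L-2$. Stages $1,\dots,w$ are those of $X_0$. Stage $w+1+a$ is called *round* $a$, for $0\le a\le L$.

*Columns.* Among columns $2,\dots,w$ reserve three disjoint groups $G_0,G_1,G_2$, with indices read modulo 3. Each group consists of columns
$$P_1<\dots<P_r<Q_1<\dots<Q_{r+\lceil L/3\rceil}.$$
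The $p$th occurrence joining levels $a$ and $a+1$ receives the columns $k=P_p$ and $j=Q_{p+\lceil a/3\rceil}$ of $G_a$. Columns are reused, but no pair $(k,j)$ is used twice.

View the heads of a round as points on a line. The occurrence has two *intervals*. One runs from $j$ to $k$ in round $a$, and the other runs from $k$ to $j$ in round $a+1$. Thus an unknown or inequality of level $a$ owns one interval of round $a$ for each of its occurrences. The endpoints in round $a$ are distinct columns of $G_{a-1}\cup G_a$.

*Heads.* In round $a$, which is stage $m$, list the heads as follows.

1. Take the unknowns and inequalities of level $a$ one after another, and list the endpoints of their intervals.
   - For an unknown, nest the intervals, with those of positive occurrences inside those of negative ones.
   - For (A), place the intervals of $y_1,\dots,y_q$ disjointly, in this order, inside that of $x$.
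   - For (B), use the order $\ell_1,\ell_x,\ell_2,\rho_1,\ell_3,\rho_2,\dots,\ell_q,\rho_{q-1},\rho_x,\rho_q$, where $\ell$ and $\rho$ denote left and right endpoints. The intervals of $y_1,\dots,y_q$ then cover that of $x$.
2. List the remaining columns of $\{2,\dots,m-1\}\setminus G_{a+1}$ in increasing order.
3. List $G_{a+1}$ by increasing *key*, where $P_p$ has key $2p+2\lceil(a+1)/3\rceil-1$ and $Q_z$ has key $2z$.
4. Finish with $m$ and $m+1$.

Part 3 is what permits the reuse of columns. Let $(k,j)$ belong to an occurrence joining levels $a$ and $a+1$. Its group receives keys in the rounds $a'\equiv a-1\pmod 3$, and in these rounds
$$\operatorname{key}(j)-\operatorname{key}(k)\ \begin{cases}\ge1&\text{if }a'\le a-1,\\ \le-1&\text{if }a'\ge a+2.\end{cases}\tag{5}$$

*Tails.* Declare one interval of each occurrence *long*: the one at the unknown if the occurrence is positive, and the one at the inequality if it is negative. If the long interval lies in round $a$, let the arc $(k-1,j)$ enter in round $a-1$. If it lies in round $a+1$, let that arc enter in round $a+1$. All other arcs of stage $m$ have tail $m$.

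No head receives two tails in the same round. By (5) and the directions of the intervals, $X(\Sigma)$ is simple. It is therefore admissible, whether or not $\Sigma$ has a solution.

## 4. Proof of correctness

The next lemma turns prescribed times into a cost matrix.

**Lemma 5.** *Let real numbers $e_{mj}$, $2\le j\le m\le n-1$, be given, and put $\tau_{mj}=e_{mj}-e_{m-1,j}$ for $j<m$. Let a set of triples $(k,j,b)$ with $2\le k<j<b\le n-1$ be given, called links, no two of which share the pair $(k,j)$ or the pair $(j,b)$. Suppose that*

*(i) for each $m$, the numbers $\tau_{mj}$ are distinct;*

*(ii) for each link, the function $m\mapsto e_{mj}-e_{mk}$ on $j\le m\le n-1$ has its unique maximum at $m=b$.*

*Let stage $m$ of $X$ have the heads $2,\dots,m-1$ in increasing order of $\tau_{mj}$, then $m$ (if $m\ge2$), then $m+1$. Let head $j$ have tail $k-1$ if $(k,j,m)$ is a link, and tail $m$ otherwise. Then, for some constant $K$, there is a matrix that forces $X$ with $t_{mj}=K+\tau_{mj}$ for $2\le j<m$.*

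**Proof.** For each link, (ii) gives $\tau_{bk}<\tau_{bj}$ and, if $b<n-1$, also $\tau_{b+1,k}>\tau_{b+1,j}$. So $X$ is simple.

Extend $e$ by $e_{i,i+1}=0$ and, for each link, $e_{k-1,j}=e_{bj}-e_{bk}$. Let $H>0$ bound all $|e_{ij}|$, and put $K=4H$ and $M=3Kn$. Let $\kappa_{ij}=1$ if $j>i$ and $\kappa_{ij}=0$ otherwise. Set $c_{i1}=0$. Wherever $e_{ij}$ is defined, except at the positions $(b,j)$ of the links, set
$$c_{ij}=K(i+2j-1-\kappa_{ij})+e_{ij}.\tag{6}$$
All remaining entries equal $M$. The entries outside column 1 are positive.

We exhibit a solution of (1)–(3). Take
$$t_{mj}=K+\tau_{mj}\ \ (2\le j<m),\qquad t_{mm}=2K+e_{mm}\ \ (m\ge2),\qquad\Delta_m=3K.$$
These times are positive and increase in the order of the heads. Take $v_1^m=-3Km$ and
$$u_i^m=\begin{cases}3Km,&i\ge m,\\K(i+2m-1)-e_{m,i+1},&i<m,\end{cases}\qquad v_j^m=\begin{cases}-K(2m-2j+1)+e_{mj},&2\le j\le m,\\0,&j>m.\end{cases}$$
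Since $f_m(i)=i+1$ for $i<m$ and $f_m(i)=1$ otherwise, substitution verifies (1) and (2).

A candidate $(i,j)$ in the iteration with head $h$ has $t_{mj}\ge t_{mh}$. So (3) follows once we show that $s^m_{ij}=0$ for the entering arcs of stage $m$, and $s^m_{ij}>0$ for its other candidates.

We have $u_i^m\le3Km$ and $v_j^m\le0$, so the entries set to $M$ have positive reduced costs. For the entries (6),
$$s^m_{ij}=\begin{cases}K(i-m)+e_{ij}-e_{mj},&i\ge m,\ j\le m,\\K(i+2j-1-\kappa_{ij}-3m)+e_{ij},&i\ge m,\ j>m,\\K(2j-2m-1)+e_{ij}+e_{m,i+1},&i<m,\ j>m,\\K(1-\kappa_{ij})+e_{ij}+e_{m,i+1}-e_{mj},&i<m,\ j\le m.\end{cases}$$
The coefficient of $K$ is always a nonnegative integer. If it is positive, then $s^m_{ij}\ge K-3H>0$. It vanishes in three cases.

- The arc is $(m,j)$ with $j\le m+1$. Then $s^m_{mj}=0$. This arc enters in stage $m$, because the positions of the links were excluded from (6).
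- The arc is $(i,i+1)$ with $i<m$. It is not a candidate, since its ends move together.
- The arc is $(k-1,j)$ for a link $(k,j,b)$ with $j\le m$. Its reduced cost is $(e_{bj}-e_{bk})-(e_{mj}-e_{mk})$. By (ii), this is zero for $m=b$ and positive otherwise.

All entering arcs occur in this list, so Lemma 3 applies. □

For each unknown of a layered system, distinguish its outermost positive interval, or its innermost interval if it has no positive occurrence. Measure lengths in stage $m$ by the times $t_{mj}$, and let $\pi(c)$ be the vector of lengths of the distinguished intervals. By Lemma 3, $\pi$ is linear with integer coefficients.

**Lemma 6.** *The image $\pi(C(X(\Sigma)))$ is exactly the set of positive solutions of $\Sigma$.*

**Proof.** Let $c$ force $X(\Sigma)$. By Lemma 4, the times in each round increase strictly in the prescribed order. In particular, $\pi(c)>0$.

Consider an occurrence with columns $k,j$, whose intervals in rounds $a$ and $a+1$ have lengths $\lambda$ and $\lambda'$. By (4), the reduced cost of $(k-1,j)$ changes by $\lambda-\lambda'$ between the ends of rounds $a-1$ and $a+1$. It is nonnegative at both moments, and zero at the end of the round in which the arc enters. Hence the long interval is at least as long as the other one.

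Give each unknown its value in $\pi(c)$. By the nesting, the interval of a positive occurrence at its inequality has length at most this value. The interval of a negative occurrence has length at least this value. The endpoint orders for (A) and (B) now give the strict inequalities of $\Sigma$.

Conversely, take a positive solution of $\Sigma$. We first draw the intervals of each inequality in the prescribed order, with positive occurrences strictly shorter than their values and negative ones strictly longer.

- For (A), give the inner intervals lengths $y_p+\eta$ and make all gaps equal to $\eta$.
- For (B), choose $x'$ with $x<x'<\sum_p y_p$. Cut an interval of length $x'$ in proportion to the $y_p$, and extend each piece by $\eta$ at both ends.

Both drawings work for small $\eta>0$. Next draw the intervals of each unknown concentrically. Give the distinguished one the value of the unknown as its length, and give the others lengths close enough to that value. Then every long interval is strictly longer than its partner.

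In each round, place these drawings one after another, followed by the columns of part 2. This defines positions $\tau_{mj}$ for parts 1 and 2, all lying in some interval $[0,D]$ with $D>0$. For part 3 put $\tau_{mj}=\Lambda\operatorname{key}(j)$, where $\Lambda=(L+2)D$. Define $e_{mj}=mj$ for $m\le w$. For $m>w$ put $e_{mm}=0$ and $e_{mj}=e_{m-1,j}+\tau_{mj}$ for $j<m$. Then (i) of Lemma 5 holds, with the heads in the order of $X(\Sigma)$.

Take one link for each occurrence, with $b$ the stage in which its arc is to enter. To check (ii), let the occurrence join levels $a$ and $a+1$, and consider $E(m)=e_{mj}-e_{mk}$. It increases up to $m=w$, because $k<j$. In a round where its group has keys, its increment is $\Lambda$ times the difference in (5). In any other round, its increment has absolute value at most $D$.

There are only $L+1$ rounds. So the value of $E$ after round $a-1$ exceeds all earlier values, and its value after round $a+1$ exceeds all later ones. In between, $E$ falls by $\lambda$ and then rises by $\lambda'$. The unique maximum is therefore after round $a-1$ if $\lambda>\lambda'$, and after round $a+1$ if $\lambda<\lambda'$. This is (ii).

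Lemma 5 gives a matrix that forces $X(\Sigma)$ and has the interval lengths we drew. Its image under $\pi$ is the given solution. □

We can now prove the main results.

**Theorem 7.** *The head sequence of every admissible sequence is the head sequence of at least one and at most $2^{7n^2}$ realizable sequences. There are $\exp(n^2\ln n+O(n^2))$ admissible sequences and $\exp(\frac12n^2\ln n+O(n^2))$ realizable ones.*

**Proof.** Lemma 5 without links realizes every choice of the permutations in Lemma 1. The number of these choices is
$$\prod_{k=1}^{n-3}k!=\exp\left(\tfrac12n^2\ln n+O(n^2)\right).$$

For a realizable $X$, let $T(X)$ be the set of triples $(m,i,j)$ such that $(i,j)$ enters in stage $m$. The heads and $T(X)$ determine $X$, so it suffices to count the sets $T(X)$. Record how many triples of $T(X)$ contain each pair $(i,j)$, each pair $(m,i)$ and each pair $(m,j)$. Each of these three tables has at most $n^2$ entries and sum below $n^2/2$. So there are at most $2^{9n^2/2}$ records.

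Fix a realizable $X$. Since $C(X)$ is open, it contains a matrix $c$ whose entries are linearly independent over $\mathbb Q$. For this matrix the tight arcs never contain a cycle. Hence
$$Z=\{(m,i,j):s^m_{ij}=0\}$$
has fewer than $2n^2$ elements. The sum of $s^m_{ij}=c_{ij}-u_i^m-v_j^m$ over a set of triples depends only on the record of that set. The sum is zero over $T(X)$, and all terms are nonnegative. Every set with the same record is therefore a subset of $Z$. This leaves at most $2^{9n^2/2+2n^2}\le2^{7n^2}$ sets $T(X)$, and the count of realizable sequences follows.

There are at most $(n^2)^{n(n-1)/2}$ admissible sequences. For a lower bound we count simple ones. Given the order of columns $2,\dots,m$ in stage $m\le n-2$, build their order in stage $m+1$ by inserting them one by one. The $k$th column can be placed ahead of exactly $0,1,\dots,k-1$ of its predecessors. It then has $1,2,\dots,k$ possible tails in stage $m$, respectively. So the number of simple sequences is at least
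$$\prod_{m=1}^{n-2}\prod_{k=1}^{m-1}\frac{k(k+1)}2=\exp(n^2\ln n+O(n^2)).\qquad\square$$

**Theorem 8.** *Every realizable sequence is forced by a matrix of nonnegative integers not exceeding $2\cdot36^{n^2}$. For each $n\ge41$ there is a realizable sequence such that every integer matrix that forces it satisfies*
$$\max_{i,j}c_{ij}-\min_{i,j}c_{ij}\ge2^{R-1},\qquad R=\Big\lfloor\frac{n-5}{36}\Big\rfloor\Big\lfloor\frac{n-5}{8}\Big\rfloor=\frac{n^2}{288}-O(n).$$

**Proof.** Regard (1)–(3) as a system in the unknowns $c,u,v,t$, of which there are fewer than $4n^2$. By homogeneity we may replace "$>0$" with "$\ge1$". Each constraint then has at most five nonzero coefficients, all $\pm1$, and right side 0 or 1. By Hadamard's inequality, the minors of the augmented matrix are at most $6^{2n^2}$ in absolute value.

Take a basic solution of the equations of a minimal face of this polyhedron, and multiply it by the absolute value of the basis determinant. By Cramer's rule, this gives an integer solution of (1)–(3) with $|c_{ij}|\le36^{n^2}$. Adding a constant to all entries does not change the run. This proves the upper bound.

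For the lower bound, put $p=\lfloor(n-5)/36\rfloor$ and $q=\lfloor(n-5)/8\rfloor$, so that $R=pq$. Consider the system
$$x_{k+1}>x_k+x_k\qquad(1\le k<R).\tag{7}$$
Place the unknowns in order on levels $1,3,\dots,2q-1$, with $p$ on each level. Place the $k$th inequality on the level following that of $x_k$. This is a layered system $\Sigma$ with $L=2q$ and width at most $r=3p$. Moreover,
$$6r+2L+5=18p+4q+5\le n.$$

By Lemma 6, $X(\Sigma)$ is realizable. If an integer matrix $c$ forces it, then $\pi(c)$ is a positive integer solution of (7). Hence $x_R\ge2^{R-1}$.

The length $x_R$ is at most the sum $S$ of all steps. The row $i$ that remains a child of column 1 ends with $u_i=c_{i1}+S$, while $v_n=0$. Dual feasibility gives $S\le c_{in}-c_{i1}$. □

The last construction has $3(R-1)$ links, and Lemma 5 still applies after any subset of them is deleted. So the order $n^2$ of the exponent in the bound $2^{7n^2}$ of Theorem 7 is also best possible. The construction has a further consequence that does not mention the algorithm.

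**Corollary 9.** *For $n\ge41$ there is an $n\times n$ cost matrix such that every integer matrix that ranks the $n!$ assignments in the same way has two entries differing by at least $2^{R-2}$.*

**Proof.** Take the numbers $e_{mj}$, $2\le j\le m\le n-1$, built in Lemma 6 from a solution of (7), and complete them by zeros to a matrix. An integer matrix $e'$ with the same ranking preserves the sign of every expression $e_{ij}+e_{kl}-e_{il}-e_{kj}$, since this expression compares two assignments that differ by a transposition.

The signs for rows $m-1,m$ show that the numbers $e'_{mj}-e'_{m-1,j}$, $2\le j<m$, have the prescribed order. The signs for rows $m-1,m+1$ show that, when lengths are measured by these numbers, each long interval is longer than its partner. As in Lemma 6, the distinguished lengths form a positive integer solution of (7). The last length is at least $2^{R-1}$ and is a sum of two differences of entries. □

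**Theorem 10.** *Let $A$ be an integer matrix with $d$ columns and binary encoding length $\beta$. One can construct an admissible sequence $X$ with $n=O(\beta)$ and a linear map $\varphi$ such that*
$$\varphi(C(X))=\{x\in\mathbb R^d:Ax>0\}.$$
*Deciding whether an admissible sequence is realizable is P-complete under logspace reductions.*

**Proof.** Write each unknown as a difference of two positive ones. It then suffices to represent the positive solutions of $Ax>0$.

For each unknown $x_l$ include the inequality $x_l>0$, which has form (A), and put $x^+_{l,0}=x^-_{l,0}=x_l$. For each further binary position needed in column $l$ of $A$, introduce positive unknowns with
$$x^+_{l,b+1}>x^+_{l,b}+x^+_{l,b},\qquad x^-_{l,b}+x^-_{l,b}>x^-_{l,b+1}.$$
These force $x^-_{l,b}\le2^bx_l\le x^+_{l,b}$, and both bounds can be approached arbitrarily closely.

For each row of $A$, let $U$ be the sum of the $x^-_{l,b}$ over the nonzero binary digits of its positive entries. Let $V$ be the sum of the $x^+_{l,b}$ over the nonzero binary digits of the absolute values of its negative entries. Introduce a new unknown $z$ with $U>z$ and $z>V$. If $U$ is empty, use the inconsistent inequality $z>z$ instead.

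The positive solutions of this system project exactly onto those of $Ax>0$. Put all unknowns on level 1 and all inequalities on level 2. The width is $O(\beta)$, so Lemma 6 gives $X$ and $\varphi$.

By Lemma 3, realizability is a linear programming problem of polynomial size, so it lies in P. Feasibility of an integer system $Bx\ge b$ over the reals is P-hard [11]. For a suitable $\ell$ that is polynomial in the input length, this system is feasible if and only if $Bx>b-2^{-\ell}\mathbf1$ is feasible [12, Section 8.7]. The latter holds if and only if the homogeneous system
$$2^\ell(Bx-bz)+z\mathbf1>0,\qquad z>0$$
is feasible. The sequence $X$ for this system is obtained by counting and comparing indices, so it can be written down in logarithmic space. □

## 5. Numerical examples

Both examples can be checked by hand. For $n=5$, apply Lemma 5 with no links, $H=1$, $e_{42}=1$ and all other $e_{mj}=0$. It gives
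$$c=\begin{pmatrix}0&12&60&60&60\\0&20&24&60&60\\0&24&32&36&60\\0&29&36&44&48\\0&60&60&60&60\end{pmatrix}.$$
The first three stages are those of $X_0$, and the last is $(4,3),(4,2),(4,4),(4,5)$.

For $n=6$, the following sequence is simple but not realizable.

| Stage | Entering arcs |
|---|---|
| 1 | $(1,2)$ |
| 2 | $(2,2),(2,3)$ |
| 3 | $(3,2),(1,3),(3,4)$ |
| 4 | $(4,3),(4,2),(4,4),(4,5)$ |
| 5 | $(5,2),(5,4),(3,3),(5,5),(5,6)$ |

The arc $(1,3)$ would be tight after stage 3, and the arc $(3,3)$ after stage 5. By (4) and dual feasibility,
$$t_{44}+t_{54}\le t_{43}+t_{53}\le t_{42}+t_{52}.$$
But column 2 precedes column 4 in both stages 4 and 5, which contradicts Lemma 4.

## 6. Conclusions

The method of prescribing entering arcs and then solving for tie-free costs succeeds for every admissible order of the columns, provided the rows are chosen suitably. It fails for almost all admissible sequences of arcs. When it succeeds, it may require integer costs with a quadratic number of bits, and deciding whether it succeeds is as hard as linear programming under logspace reductions.

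We have not determined the constant in the bit bound. Theorem 8 places it between $1/288$ and $\log_2 36$.
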